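\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Question}{Question}[section]
\numberwithin{equation}{section}

\def\ep{\hbox{ }\hfill$\Box$}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Global Uniqueness and Solvability of Tensor and Polynomial Variational Inequalities\\ beyond Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Wang, Huang and Qi proved that a tensor variational inequality has the property of global uniqueness and solvability (GUS) if its function is strictly monotone and its set contains the origin. We remove both the origin and the homogeneity from this theorem, and we determine exactly when strict monotonicity can be relaxed further to the P-property. Let $X$ be a product of $N$ nonempty closed convex sets. Every polynomial P-function on $X$ has the GUS-property if and only if at most one factor is unbounded or the recession cone of $X$ is a linear subspace. A polynomial P-function on the whole space has the GUS-property on every such $X$. Its solution map is locally H\"older continuous, with an explicit exponent that depends only on $N$ and the degree. These results answer a question of Wang, Huang and Qi in the affirmative, and a question of Gowda in the negative.
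\vspace{3mm}

\noindent {\bf Key words:}\hspace{2mm} Tensor variational inequality, polynomial variational inequality, global uniqueness and solvability, P-function, H\"older continuity. \vspace{3mm}

\noindent {\bf AMS subject classifications:}\hspace{2mm} 90C33, 90C31, 14P10.
\end{abstract}

\section{Introduction}

A finite dimensional variational inequality (VI) has the GUS-property if it has exactly one solution whatever constant vector is added to its function. The classical sufficient conditions are strong monotonicity and, on Cartesian products, the uniform P-property \cite{FP}. For a general continuous function, strict monotonicity or the plain P-property gives uniqueness but not existence.

More is true when the function is a homogeneous polynomial given by a tensor. Bai, Huang and Wang \cite{BHW} proved that the P-property on $\R^n_+$ suffices for the tensor complementarity problem. Wang, Huang and Qi \cite[Theorem 4.3]{WHQ} proved that the tensor variational inequality (TVI) on a closed convex set $X$ has the GUS-property if its function is strictly monotone on $X$ and $0\in X$. They asked whether $0\in X$ is needed, and what holds for the polynomial variational inequality (PVI).

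Subsequent work on nonhomogeneous functions imposes conditions at infinity. A typical one is the $R_0$-condition, which says that $0$ is the only solution of the VI given by the leading term of the function and the recession cone of $X$. Gowda \cite[Theorem 6.1]{G} showed that, on $\R^n_+$ and under the $R_0$-condition, uniqueness for all constant vectors implies existence. This covers polynomial P-functions on $\R^n_+$, and he left open whether the $R_0$-condition is superfluous. Hieu \cite[Proposition 4.3]{H} obtained the GUS-property for strictly monotone polynomials when $0\in X$ and the $R_0$-condition holds. For weakly homogeneous maps, existence theorems are given in \cite{GS,MZH}, and unique solvability is obtained in \cite{BHZ} under additional hypotheses involving exceptional families, Karamardian-type conditions or exceptional regularity. H\"older estimates are known with an unspecified exponent on semialgebraic sets \cite{H}, and with an exponent depending on the dimension for complementarity problems \cite{PN}.

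In this paper, no condition at infinity is assumed. Let $X$ be a product of $N$ nonempty closed convex sets of arbitrary dimensions. For $N=1$, the P-property is strict monotonicity and $X$ is any closed convex set. Our results are the following.
\begin{itemize}
\item Every polynomial P-function on $X$ has the GUS-property \emph{if and only if} at most one factor is unbounded or the recession cone of $X$ is a subspace (Theorem \ref{thm-class}). The case $N=1$ removes both $0\in X$ and homogeneity from the theorem of \cite{WHQ}. The case $X=\R_+\times\R_+$ answers Gowda's question negatively.
\item For every product set $X$, the GUS-property holds if the P-property extends from $X$ along the lines spanned by its recession directions (Theorem \ref{thm-gus}). In particular, it holds for all polynomial P-functions on $\R^n$.
\item For a polynomial P-function on $\R^n$ of degree at most $d$, with $d$ odd, the solution map is locally H\"older continuous with exponent $d^{-N(N+1)/2}$ (Theorem \ref{thm-holder}). The exponent does not involve $n$, and $X$ need not be semialgebraic.
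\end{itemize}

The existence proof reduces the problem to one real variable per factor. With one factor, the reduced problem is elementary; for gradients of convex polynomials on $\R^n$, a related growth property appears in \cite{SSW}. With several factors, we use the surjectivity of injective polynomial maps \cite{BR}. Pham and Nguyen \cite[Proposition 4.9]{PN} used that theorem earlier, together with a boundedness hypothesis, for complementarity problems with two polynomial maps. They also gave an unsolvable problem of that two-map type which has the P-property on its feasible set \cite[Example 4.1]{PN}. Our counterexample concerns the ordinary problem, with the P-property on the whole set $X$.

Section 2 collects the results that we quote. Section 3 treats P-functions on product sets and their relation to noncooperative games. The GUS-property is studied in Section 4 and the stability of the solution in Section 5. Section 6 contains conclusions and two questions.

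\section{Preliminaries}

This section fixes the notation and states three classical results.

We write $[n]=\{1,\ldots,n\}$. Let $X\subseteq\R^n$ be nonempty, closed and convex, $F:\R^n\to\R^n$ be a polynomial map, and $q\in\R^n$. The PVI$(X,F,q)$ asks for $x\in X$ with
$$
\langle F(x)+q,\,y-x\rangle\ge0\quad\mbox{for all } y\in X.
$$
It is a TVI if $F(x)=\mathcal{A}x^{m-1}$ for a real tensor $\mathcal{A}=(a_{i_1\cdots i_m})$ of order $m\ge2$ and dimension $n$, where
$$
(\mathcal{A}x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
$$
These are exactly the homogeneous polynomial maps of degree $m-1$.

\begin{Definition}
The map $F$ has the {\bf GUS-property on $X$} if the PVI$(X,F,q)$ has exactly one solution for each $q\in\R^n$. This solution is then denoted by $S_X(q)$.
\end{Definition}

The recession cone $X^\infty$ consists of the vectors $v$ such that $a+tv\in X$ for all $t\ge0$ and for one, or equivalently every, $a\in X$. It equals $\{0\}$ if and only if $X$ is bounded. We put
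$$
\widehat X:=X+\mathrm{span}\,X^\infty .
$$

\begin{Lemma}\label{lem-hs}{\rm\cite{HS}}
A VI with a continuous function on a nonempty compact convex set has a solution.
\end{Lemma}

\begin{Lemma}\label{lem-br}{\rm\cite{BR}}
An injective polynomial map $\R^r\to\R^r$ is surjective. Hence, by invariance of domain, it is a homeomorphism.
\end{Lemma}

The last result is needed only in Section 5. The resultant $\mathrm{Res}$ of $l$ forms of degree $d$ in $l$ variables is an integer polynomial in their coefficients. It vanishes if and only if the forms have a common zero in $\mathbb{C}^l\setminus\{0\}$.

\begin{Lemma}\label{lem-res}{\rm(B\'ezout's theorem and Poisson's formula \cite[Chapters 3 and 4]{CLO})}
Let $g_1,\ldots,g_l,g$ be polynomials of degree at most $d$ in $l$ variables, and let $\bar g_k$ be the homogeneous part of degree $d$ of $g_k$. Suppose that $\mathrm{Res}(\bar g_1,\ldots,\bar g_l)\ne0$. Then $g_1,\ldots,g_l$ have $d^l$ common zeros $\xi\in\mathbb{C}^l$, counted with multiplicity, and
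$$
\mathrm{Res}(\bar g_1,\ldots,\bar g_l)^d\prod_\xi g(\xi)
$$
is given by a universal integer polynomial in the coefficients of $g_1,\ldots,g_l,g$.
\end{Lemma}

\section{P-functions on Product Sets and an Application}

We first recall the P-property and its restriction to products of lines. Then we describe the games to which our results apply.

Fix a decomposition $\R^n=\R^{n_1}\times\cdots\times\R^{n_N}$, and write $x_k$, $q_k$ and $F_k$ for the $k$th blocks of $x$, $q$ and $F$. A \emph{product set} is a set $X=X_1\times\cdots\times X_N$ in which each $X_k\subseteq\R^{n_k}$ is nonempty, closed and convex. Its recession cone is $X_1^\infty\times\cdots\times X_N^\infty$.

\begin{Definition}{\rm\cite[Section 3.5]{FP}}
The map $F$ is a {\bf P-function on $Y\subseteq\R^n$} if
$$
\max_{k\in[N]}\,\langle F_k(x)-F_k(y),\,x_k-y_k\rangle>0\quad\mbox{for all distinct } x,y\in Y.
$$
\end{Definition}

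We call the $N$ numbers in this maximum the \emph{block products}. Strict monotonicity means that their sum is positive, so it implies the P-property.

A point $x$ of a product set $X$ solves the PVI$(X,F,q)$ if and only if
\begin{equation}\label{eq-block}
\langle F_k(x)+q_k,\,y_k-x_k\rangle\ge0\quad\mbox{for all } k\in[N] \mbox{ and } y_k\in X_k.
\end{equation}
If $x$ and $x'$ are solutions for $q$ and $q'$, adding two such inequalities gives
\begin{equation}\label{eq-two}
\langle F_k(x')-F_k(x),\,x'_k-x_k\rangle\le\|q-q'\|\,\|x_k'-x_k\|\quad\mbox{for all }k\in[N].
\end{equation}
Taking $q=q'$ shows that a P-function on $X$ admits at most one solution.

Let $a\in\R^n$ and $\emptyset\ne I\subseteq[N]$, and let $v_k\in\R^{n_k}$ be a unit vector for each $k\in I$. For $t\in\R^I$, denote by $a+t\cdot v$ the point whose $k$th block is $a_k+t_kv_k$ for $k\in I$ and $a_k$ for $k\notin I$. The \emph{section of $F$ at $(a,I,v)$} is the polynomial map $G:\R^I\to\R^I$ given by
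$$
G_k(t)=\langle F_k(a+t\cdot v),\,v_k\rangle,\quad k\in I.
$$
For maps denoted by $G$, the P-property always refers to one-dimensional blocks.

\begin{Lemma}\label{lem-section}
Let $F$ be a P-function on $Y$, and let $T\subseteq\R^I$ satisfy $a+t\cdot v\in Y$ for all $t\in T$. Then the section $G$ is a P-function on $T$.
\end{Lemma}
{\bf Proof.} The $k$th block product of $F$ at $a+t\cdot v$ and $a+t'\cdot v$ equals $(G_k(t)-G_k(t'))(t_k-t_k')$ if $k\in I$, and equals $0$ otherwise. \ep

\medskip
Consider now an $N$-person game in which player $k$ minimizes $f_k(x)+\langle q_k,x_k\rangle$ over $x_k\in X_k$, where $f_k$ is a polynomial. Put $F=(\nabla_{x_k}f_k)_{k\in[N]}$. If $F$ is a P-function on $X$, then comparing points that differ only in block $k$ shows that $f_k$ is convex in $x_k$ on $X$. By (\ref{eq-block}), the Nash equilibria are then the solutions of the PVI$(X,F,q)$. The theorems below therefore give existence, uniqueness and stability of equilibria with unbounded strategy sets.

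\begin{Example}\label{ex-game}
Let $f_1=\frac14x_1^4+x_1x_2^5$ and $f_2=\frac14x_2^4-x_1x_2$, so that $F(x)=(x_1^3+x_2^5,\;x_2^3-x_1)$. Then $F$ is a P-function on $\R\times\R$. On $\R^2_+$, it is not monotone, it is not a uniform P-function, and it violates the $R_0$-condition.
\end{Example}

Let $\Delta=x-y\ne0$. If $\Delta_1\ne0$ and $\Delta_1\Delta_2\ge0$, the first block product is positive. Otherwise $\Delta_2\ne0$ and $\Delta_1\Delta_2\le0$, and the second one is positive. The Jacobian at the origin has zero diagonal and an indefinite symmetric part, which excludes the uniform P-property and monotonicity. Finally, the leading term $(x_2^5,0)$ vanishes at $(1,0)$. \ep

\section{GUS-property of the PVI}

Since uniqueness is automatic, the question is \emph{when a polynomial P-function admits a solution for every $q$}. We give sufficient conditions, construct a counterexample, and combine the two into a characterization.

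\subsection{Existence of Solutions}

The first lemma uses the extension of a map from the orthant due to Megiddo and Kojima \cite{MK}.

\begin{Lemma}\label{lem-feas}
Let $G$ be a polynomial P-function on $\R^r$. For each $M\in\R$ there is $t\in\R^r_+$ with $G_k(t)\ge M$ for all $k\in[r]$.
\end{Lemma}
{\bf Proof.} Write $z=z^+-z^-$ with $z^{\pm}=\max\{\pm z,0\}$, and define the continuous map $\Phi(z)=G(z^+)-z^-$. If $\Phi(z)=\Phi(y)$, then for every $k$,
$$
(G_k(z^+)-G_k(y^+))(z_k^+-y_k^+)=(z_k^--y_k^-)(z_k^+-y_k^+)=-z_k^-y_k^+-y_k^-z_k^+\le0.
$$
Hence $z^+=y^+$, and then $z^-=y^-$. So $\Phi$ is injective, and its image is open by invariance of domain.

Fix $J\subseteq[r]$ with complement $J^c$. On the orthant where $z_J\ge0$ and $z_{J^c}\le0$, we have
$$
\Phi_J(z)=G_J(z_J,0),\qquad \Phi_{J^c}(z)=G_{J^c}(z_J,0)+z_{J^c}.
$$
The polynomial map $z_J\mapsto G_J(z_J,0)$ is a P-function on all of $\R^J$. It is therefore injective, and it is a homeomorphism by Lemma \ref{lem-br}. Thus, on this orthant, a bound on $\Phi(z)$ gives a bound on $z_J$, and then on $z_{J^c}$. As there are finitely many orthants, bounded sets have bounded preimages under $\Phi$. So the image of $\Phi$ is also closed, and it equals $\R^r$.

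Choose $z$ with $\Phi(z)=(M,\ldots,M)$. Then $t=z^+$ satisfies $G_k(t)=M+z_k^-\ge M$. \ep

\medskip
For a product set $X$ and a polynomial P-function $F$ on $X$, we consider three conditions:
\begin{itemize}
\item[(A)] at most one of the factors $X_k$ is unbounded;
\item[(B)] $F$ is a P-function on $\widehat X$;
\item[(C)] $F(x)=\mathcal{A}x^{m-1}$ for a tensor $\mathcal{A}$, and $0\in X$.
\end{itemize}
For $\rho>0$, let $B_\rho(X)$ be the set of $x\in X$ for which there exists $b\in X$ with $\|b\|\le\rho$ and
\begin{equation}\label{eq-B}
\langle F_k(x),\,x_k-b_k\rangle\le\rho\,\|x_k-b_k\|\quad\mbox{for all }k\in[N].
\end{equation}
In the next proof, we compare an unbounded sequence with a bounded one that shares its bounded blocks. This is a standard device for P-type functions; see, for example, \cite{FK}.

\begin{Lemma}\label{lem-bound}
Let $X$ be a product set and $F$ be a polynomial P-function on $X$. If {\rm(A)}, {\rm(B)} or {\rm(C)} holds, then $B_\rho(X)$ is bounded for every $\rho>0$.
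\end{Lemma}
{\bf Proof.} Suppose that $x^j\in B_\rho(X)$ and $\|x^j\|\to\infty$. Let $b^j$ be the corresponding points in (\ref{eq-B}).

Assume (A) or (B). After passing to a subsequence, $b^j$ converges, and there is a nonempty set $I\subseteq[N]$ such that $x_k^j$ converges for $k\notin I$, while for $k\in I$,
$$
\tau_k^j:=\|x_k^j-b_k^j\|\to\infty,\qquad v_k^j:=(x_k^j-b_k^j)/\tau_k^j\to v_k.
$$
Let $a^j\in X$ have the blocks $b_k^j$ for $k\in I$ and $x_k^j$ for $k\notin I$. Then $a^j$ converges to some $a\in X$, and $x^j=a^j+\tau^j\cdot v^j$. For each fixed $t\in\R^I_+$, convexity of the factors gives $a^j+t\cdot v^j\in X$ for large $j$. Hence $a+t\cdot v\in X$, and so $v_k\in X_k^\infty$ for $k\in I$.

Let $G$ be the section of $F$ at $(a,I,v)$. We claim that
\begin{equation}\label{eq-claim}
G_k(t)>\rho\quad\mbox{for some } t\in\R^I_+ \mbox{ and all } k\in I.
\end{equation}
Under (A), the set $I$ has one element. By Lemma \ref{lem-section}, $G$ is then a univariate polynomial that is strictly increasing on $\R_+$, so it tends to $+\infty$. Under (B), we have $a+t\cdot v\in\widehat X$ for all $t\in\R^I$. So $G$ is a P-function on $\R^I$, and Lemma \ref{lem-feas} applies. This proves (\ref{eq-claim}).

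Fix such a $t$, and put $y^j=a^j+t\cdot v^j$. For large $j$ we have $y^j\in X$ and, by continuity and (\ref{eq-B}),
$$
\langle F_k(x^j),v_k^j\rangle\le\rho<\langle F_k(y^j),v_k^j\rangle,\qquad \tau_k^j>t_k\qquad(k\in I).
$$
Now $x_k^j-y_k^j$ equals $(\tau_k^j-t_k)v_k^j$ for $k\in I$, and $0$ for $k\notin I$. So no block product at the distinct points $x^j,y^j\in X$ is positive, which is a contradiction.

Under (C), we use the normalization argument of \cite{WHQ}. For large $j$, the point $x^j/\|x^j\|$ lies in $X$, so a subsequence converges to a unit vector $z\in X$. Dividing (\ref{eq-B}) by $\|x^j\|^m$ gives $\langle F_k(z),z_k\rangle\le0$ for all $k$ in the limit. As $F(0)=0$, this contradicts the P-property at $z$ and $0$. \ep

\begin{Theorem}\label{thm-gus}
Let $X$ be a product set and $F$ be a polynomial P-function on $X$. If {\rm(A)}, {\rm(B)} or {\rm(C)} holds, then $F$ has the GUS-property on $X$, and $S_X$ is continuous.
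\end{Theorem}
{\bf Proof.} Uniqueness follows from (\ref{eq-two}). For existence, fix $q\in\R^n$, $b\in X$ and $\rho>\max\{\|b\|,\|q\|\}$. By Lemma \ref{lem-bound}, there is $R>\rho$ such that $\|x\|<R$ on $B_\rho(X)$. The compact product set
$$
X^R=\{x\in X:\ \|x_k\|\le R \mbox{ for all } k\}
$$
contains $b$. By Lemma \ref{lem-hs}, the PVI$(X^R,F,q)$ has a solution $x$. Taking $y_k=b_k$ in (\ref{eq-block}) gives $x\in B_\rho(X)$, and so $\|x\|<R$. For any $y\in X$, the point $x+\varepsilon(y-x)$ therefore lies in $X^R$ for small $\varepsilon>0$. Hence $\langle F(x)+q,y-x\rangle\ge0$, and $x$ solves the PVI$(X,F,q)$.

We have also seen that $S_X(q)\in B_\rho(X)$ whenever $\|q\|<\rho$. So $S_X$ is locally bounded. Its graph is closed, and therefore it is continuous. \ep

\medskip
Case (C) unites the theorems of \cite{BHW} and \cite{WHQ}. Case (A) with $N=1$ gives the following answer to Question 5.1 of \cite{WHQ}. It also removes the hypothesis $0\in X$ and the $R_0$-condition from \cite[Proposition 4.3]{H}.

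\begin{Corollary}\label{cor-mono}
Let $X\subseteq\R^n$ be any nonempty closed convex set. Every polynomial map that is strictly monotone on $X$ has the GUS-property on $X$. In particular, this holds for $F(x)=\mathcal{A}x^{m-1}$, whether or not $0\in X$.
\end{Corollary}

Case (B) covers Example \ref{ex-game} on every product set. It also shows that, for polynomial maps, uniqueness on all product sets forces existence on all of them.

\begin{Corollary}\label{cor-iff}
For a polynomial map $F$, the following are equivalent:
\begin{itemize}
\item[(i)] $F$ is a P-function on $\R^n$;
\item[(ii)] $F$ has the GUS-property on every product set;
\item[(iii)] the PVI$(X,F,q)$ has at most one solution for every product set $X$ and every $q$.
\end{itemize}
\end{Corollary}
{\bf Proof.} Theorem \ref{thm-gus} shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that no block product is positive at some $x\ne y$. Let $X_k$ be the segment $[x_k,y_k]$, and let $q=-F(x)$. Then both $x$ and $y$ satisfy (\ref{eq-block}), so (iii) fails. \ep

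\subsection{A Polynomial P-function without Solutions}

With two unbounded factors, the P-property on $X$ alone may not suffice.

\begin{Proposition}\label{prop-counter}
For $(s,z)\in\R^2$, put
$$
y=z-s,\qquad u=sy,\qquad w=y(s^2+y^2)-s,\qquad K=y+y^6+uw+w^3+5w.
$$
The polynomial map $G(s,z)=(-K,\,w)$ has degree $9$ and is a P-function on $H=[6,\infty)\times\R$. There is no point of $H$ at which $G_1\ge0$ and $G_2\ge0$.
\end{Proposition}
{\bf Proof.} If $w\ge0$ at a point of $H$, then $y>0$ and $u>0$, so $K>0$. This proves the last assertion.

Put $E=s^2+3y^2>0$. In the coordinates $(s,z)$,
\begin{equation}\label{eq-w}
\frac{\partial w}{\partial z}=E>0,\qquad \frac{\partial w}{\partial s}=-(s-y)^2-2y^2-1<0.
\end{equation}
For fixed $s$, the cubic $z\mapsto w$ maps onto $\R$. So $(s,w)$ are smooth coordinates on $H$, with range $[6,\infty)\times\R$. We show that, in these coordinates, $K$ is strictly increasing in $w$ and strictly decreasing in $s$. In the two computations below, $\partial_s$ and $\partial_y$ refer to the coordinates $(s,y)$.

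First, $|y|(s^2+y^2)\le|w|+s$. This gives $|u|\le1+|w|$. It also gives $|y|^3\le1+|w|$, because $|y|s^2\ge s$ when $|y|\ge1$. Hence $6|y|^5\le2E(1+|w|)$. Since also $s\le E$, we obtain
$$
\partial_yK=1+6y^5+sw+(u+3w^2+5)E\ \ge\ 1+(3w^2-4|w|+2)E>0.
$$
So $K$ is strictly increasing in $w$ for fixed $s$.

Second, let $V=E\,\partial_s+(1-2u)\,\partial_y$. Then
$$
Vw=0,\qquad Vs=E>0,\qquad Vy=1-2u,\qquad Vu=4y^3-w.
$$
Using $4wy^3\le8y^6+\frac12w^2$, we get
\begin{align*}
VK&=(1-2u)(1+6y^5)+4wy^3-w^2\\
&\le 1-2u+6y^5+(8-12s)y^6-\tfrac12w^2 .
\end{align*}
There are two cases.
\begin{itemize}
\item[(I)] $u\ge\frac34$. Then $y>0$, $8y\le4u$ and $1-2u<0$. Moreover,
$$
6y^5+(8-12s)y^6=y^5(6+8y-12u)\le y^5(6-8u)\le0.
$$
Hence $VK<0$.
\item[(II)] $u<\frac34$. Then $y<\frac18$, so $6y^5<1$ and $y^3<\frac14<1-u$. Thus $w=y^3-s(1-u)<-5(1-u)$, and
$$
VK<2(1-u)-\tfrac{25}{2}(1-u)^2<0.
$$
\end{itemize}
So $K$ is strictly decreasing in $s$ for fixed $w$.

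Now take distinct points $(s,z),(s',z')\in H$ with $s'\ge s$, and use primes for values at the second point. If $s'=s$, then $(w'-w)(z'-z)>0$ by (\ref{eq-w}). If $s'>s$ and $w'>w$, then (\ref{eq-w}) forces $z'>z$, and the same product is positive. If $s'>s$ and $w'\le w$, then $K'<K$, so $(G_1'-G_1)(s'-s)>0$. Hence $G$ is a P-function on $H$. \ep

\medskip
The map $f(x)=G(x_1+6,x_2)$ is thus a polynomial P-function on $\R^2_+$. Its complementarity problem has at most one solution for every $q$, and has no feasible point for $q=0$. So the $R_0$-condition cannot be deleted from \cite[Theorem 6.1]{G}. This settles the question raised after that theorem.

\subsection{Characterization of the Sets}

We can now prove the main result.

\begin{Theorem}\label{thm-class}
For a product set $X$, the following are equivalent:
\begin{itemize}
\item[(i)] every polynomial P-function on $X$ has the GUS-property on $X$;
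\item[(ii)] the PVI$(X,F,0)$ has a solution for every polynomial P-function $F$ on $X$ of degree at most $9$;
\item[(iii)] at most one factor $X_k$ is unbounded, or $X^\infty$ is a linear subspace.
\end{itemize}
If the affine hull of $X$ does not contain $0$ and $m\ge10$, then they are also equivalent to:
\begin{itemize}
\item[(iv)] every P-function on $X$ of the form $\mathcal{A}x^{m-1}$ has the GUS-property on $X$.
\end{itemize}
\end{Theorem}
{\bf Proof.} If $X^\infty$ is a subspace, then $\widehat X=X$. So (iii) implies (i) by cases (A) and (B) of Theorem \ref{thm-gus}. Clearly (i) implies (ii).

Suppose that (iii) fails. After renumbering, $X_1^\infty$ is not a subspace and $X_2$ is unbounded. Choose $v_1\in X_1^\infty$ with $-v_1\notin X_1^\infty$. Then $a_1-tv_1\notin X_1$ for some $a_1\in X_1$ and $t>0$. By separation, there is $c_1$ with
$$
\langle c_1,x_1\rangle>\langle c_1,a_1-tv_1\rangle\quad\mbox{for all }x_1\in X_1.
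$$
Taking $x_1=a_1$ gives $\langle c_1,v_1\rangle>0$. Moreover, for a suitable constant $\beta$, the function $s(x)=\langle c_1,x_1\rangle+\beta$ is at least $6$ on $X$. Choose $0\ne v_2\in X_2^\infty$, and put $c_2=v_2$ and $z(x)=\langle c_2,x_2\rangle$. For $k=1,2$, let $\Pi_k$ be the orthogonal projection of $\R^{n_k}$ onto $v_k^\perp$. With $G$ from Proposition \ref{prop-counter}, define
$$
F_k(x)=G_k(s(x),z(x))\,c_k+\Pi_kx_k\quad(k=1,2),\qquad F_k(x)=x_k\quad(k\ge3).
$$
This map has degree at most $9$.

Take two distinct points of $X$, and let $\Delta$ denote the difference of a quantity between them. The block products are
$$
\Delta G_1\,\Delta s+\|\Pi_1\Delta x_1\|^2,\qquad \Delta G_2\,\Delta z+\|\Pi_2\Delta x_2\|^2,\qquad \|\Delta x_k\|^2\quad(k\ge3).
$$
If $(\Delta s,\Delta z)\ne(0,0)$, one of the first two is positive by Proposition \ref{prop-counter}. If $\Delta s=\Delta z=0$, all of them are nonnegative. Were they all zero, then for $k=1,2$ the vector $\Delta x_k$ would be a multiple of $v_k$ orthogonal to $c_k$, hence zero, and the two points would coincide. So $F$ is a P-function on $X$.

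If $x$ solved the PVI$(X,F,0)$, then taking $y_k=x_k+v_k$ in (\ref{eq-block}) would give
$$
0\le\langle F_k(x),v_k\rangle=G_k(s(x),z(x))\,\langle c_k,v_k\rangle\quad(k=1,2).
$$
This contradicts Proposition \ref{prop-counter}. Hence (ii) implies (iii).

Finally, (i) implies (iv). If $0$ is not in the affine hull of $X$, then some linear form $\ell$ equals $1$ on $X$. Given $F$ of degree at most $9\le m-1$, multiply its homogeneous part of degree $i$ by $\ell^{m-1-i}$ for each $i$. The result has the form $\mathcal{A}x^{m-1}$ and agrees with $F$ on $X$. So (iv) implies (ii). \ep

\medskip
Thus the hypothesis $0\in X$ for the TVI is superfluous under strict monotonicity, but it cannot be deleted from case (C).

\section{Stability of the Solution}

We now quantify the continuity of $S_X$ when $F$ is a P-function on $\R^n$. Throughout this section, $d$ is an odd positive integer; an even degree is rounded up. Let $\mathcal{P}_r$ be the set of polynomial P-functions on $\R^r$, with one-dimensional blocks, of degree at most $d$. We give it the topology of convergence of coefficients. By Lemma \ref{lem-br}, each $G\in\mathcal{P}_r$ is a homeomorphism. For $G\in\mathcal{P}_r$ and $\theta\in[0,1]^r$, define
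$$
G^\theta_k(t)=(1-\theta_k)G_k(t)+\theta_kt_k,\quad k\in[r].
$$
A positive block product of $G$ remains positive for $G^\theta$, so $G^\theta\in\mathcal{P}_r$.

\subsection{A Remez-type Inequality}

Remez and doubling inequalities for algebraic functions have been studied by complex analytic methods; see, for example, \cite{Y}. We need a version whose constant depends only on the degree, even near singular points. A sign condition provides it.

For a positive integer $D$, let $\mathcal{H}_D$ be the class of continuous, strictly increasing functions $h:\R\to\R$ for which there is a nonzero real polynomial $W$ of degree at most $D$ with
\begin{equation}\label{eq-sign}
(y-h(s))\,W(s,y)\ge0\quad\mbox{for all }(s,y)\in\R^2.
\end{equation}

\begin{Lemma}\label{lem-remez}
There is $c_D>0$ such that, for all $h\in\mathcal{H}_D$, $a\in\R$ and $\sigma\in(0,1]$,
\begin{equation}\label{eq-remez}
h(a+\sigma)-h(a)\ge c_D\,\sigma^D\,\bigl(h(a+1)-h(a)\bigr).
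\end{equation}
\end{Lemma}
{\bf Proof.} The class $\mathcal{H}_D$ is invariant under increasing affine changes of $s$ and of $y$. So we may assume that $a=0$ and $h(0)=0$.

We first show that $h(2s)\le\kappa h(s)$ for all $s>0$, with $\kappa\ge1$ depending only on $D$. Otherwise, rescaling gives $h_j\in\mathcal{H}_D$ with $h_j(0)=0$, $h_j(2)=1$ and $h_j(1)\to0$. Multiply the corresponding polynomials $W_j$ by positive constants so that their coefficient vectors have norm one. A subsequence converges to a polynomial $\bar W\ne0$. By (\ref{eq-sign}),
$$
y\bar W(s,y)\ge0\ \mbox{ if } 0<s<1,\qquad \bar W(s,y)\le0\ \mbox{ if } s>2 \mbox{ and } y<1.
$$
Write $\bar W=y^pU(s,y)$, where $U$ is a polynomial with $U(\cdot,0)\not\equiv0$. The first inequality, at some $s\in(0,1)$ with $U(s,0)\ne0$, shows that $p$ is odd. The second, at some $s>2$ with $U(s,0)\ne0$, shows that $p$ is even. This contradiction proves the claim.

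Next, (\ref{eq-sign}) and continuity give $W(s,h(s))=0$. The polynomial $W$ has at most $M=(D+1)^2$ terms. For $s\in[\sigma,1]$, their values at $(s,h(s))$ are nonzero and sum to zero. So the largest modulus is at most $M$ times the second largest. For each ordered pair $\pi$ of distinct terms, let $T_\pi$ be the set of $s\in[\sigma,1]$ at which the ratio of their moduli lies in $[1,M]$. These closed sets, at most $M^2$ in number, cover $[\sigma,1]$.

Let $s<s'$ lie in the same $T_\pi$. Then
$$
M^{-1}\le(s'/s)^i\,\bigl(h(s')/h(s)\bigr)^j\le M
$$
for some integers $(i,j)\ne(0,0)$ with $|i|\le D$. If $j\ne0$, this gives $h(s')/h(s)\le M(s'/s)^D$. If $j=0$, it gives $s'\le Ms\le2^Ms$, and so $h(s')\le\kappa^Mh(s)$. In both cases,
\begin{equation}\label{eq-step}
h(s')/(s')^D\le M\kappa^M\,h(s)/s^D.
\end{equation}

Put $s_0=\sigma$. If $s_l<1$, some $T_\pi$ contains points larger than $s_l$ and arbitrarily close to it, and hence contains $s_l$. Put $s_{l+1}=\max T_\pi>s_l$. No $\pi$ can be used twice, so we reach $1$ in at most $M^2$ steps. Applying (\ref{eq-step}) at each step gives (\ref{eq-remez}) with $c_D=(M\kappa^M)^{-M^2}$. \ep

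\subsection{Inverses of Polynomial P-functions}

\begin{Lemma}\label{lem-cont}
The map $(G,y)\mapsto G^{-1}(y)$ is continuous on $\mathcal{P}_r\times\R^r$.
\end{Lemma}
{\bf Proof.} Let $G^j\to G$ in $\mathcal{P}_r$ and $y^j\to y=G(t)$. Let $B$ be a ball centered at $t$. Choose an open ball $U$ centered at $y$ whose closure misses $G(\partial B)$. For large $j$, the ball $U$ misses $G^j(\partial B)$ and contains $G^j(t)$ and $y^j$. The set $(G^j)^{-1}(U)$ is connected, contains $t$ and misses $\partial B$. So it lies in $B$, and $(G^j)^{-1}(y^j)\in B$. \ep

\medskip
Let $G\in\mathcal{P}_r$, $c\in\R^{r-1}$ and $\theta=(0,\ldots,0,1)$. Define
$$
\gamma(s)=(G^\theta)^{-1}(c,s),\qquad h_{G,c}(s)=G_r(\gamma(s)).
$$
Thus $\gamma(s)$ is the unique point $t$ with $t_r=s$ and $G_k(t)=c_k$ for $k<r$. The P-property shows that $h_{G,c}$ is strictly increasing. By Lemma \ref{lem-cont}, $h_{G,c}(s)$ is continuous in $(G,c,s)$.

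\begin{Lemma}\label{lem-schur}
Every function $h_{G,c}$ satisfies {\rm(\ref{eq-remez})} with $D=d^r$.
\end{Lemma}
{\bf Proof.} For $r=1$, apply Lemma \ref{lem-remez} with $W=y-G(s)$. Let $r\ge2$, and write $t=(u,s)$. For $k<r$, let $\bar g_k(u)$ be the part of $G_k(u,s)-c_k$ of degree $d$ in $u$. It does not depend on $s$.

Suppose first that $\mathrm{Res}(\bar g_1,\ldots,\bar g_{r-1})\ne0$. For real $s$ and $y$, put
$$
W(s,y)=\prod_\xi\bigl(y-G_r(\xi,s)\bigr),
$$
where $\xi$ runs, with multiplicity, over the $d^{r-1}$ complex solutions of $G_k(\xi,s)=c_k$, $k<r$. By Lemma \ref{lem-res}, $W$ is a real polynomial, and it is monic in $y$. Since the forms $\bar g_k$ have no common nontrivial zero, each $\xi$ satisfies
$$
\|\xi\|^d\le C\sum_{i<d}\|\xi\|^i(1+|s|)^{d-i}
$$
with $C$ independent of $s$. Hence $\|\xi\|=O(1+|s|)$ and $W(s,y)=O\bigl((1+|s|+|y|)^{d^r}\bigr)$. So $W$ has degree at most $d^r$.

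The nonreal solutions occur in conjugate pairs of equal multiplicity, and they contribute a nonnegative factor to $W(s,y)$. There is exactly one real solution, the one given by $\gamma(s)$. Its multiplicity is odd because $d^{r-1}$ is odd. Thus (\ref{eq-sign}) holds for $h_{G,c}$, and Lemma \ref{lem-remez} applies.

In general, replace $G_k$ by $G_k+\varepsilon t_k^d$ for $k<r$, where $\varepsilon>0$. The new map lies in $\mathcal{P}_r$ because $d$ is odd. The resultant of the forms $\bar g_k+\varepsilon u_k^d$ is a polynomial in $\varepsilon$. It is nonzero for large $\varepsilon$, since after division by $\varepsilon$ these forms tend to $u_k^d$. So it is nonzero for all small $\varepsilon>0$. As $c_D$ does not depend on $\varepsilon$, we may let $\varepsilon\to0$ in (\ref{eq-remez}). \ep

\begin{Lemma}\label{lem-inverse}
Let $\mathcal{G}\subseteq\mathcal{P}_r$ be compact, let $R>0$, and put $\alpha_r=d^{-r(r+1)/2}$. There is $C>0$ such that
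$$
\|t-t'\|\le C\,\|G(t)-G(t')\|^{\alpha_r}\quad\mbox{for all }G\in\mathcal{G}\mbox{ and }\|t\|,\|t'\|\le R.
$$
\end{Lemma}
{\bf Proof.} We use induction on $r$. All constants below depend only on $\mathcal{G}$, $R$ and $d$.

The values $G(t)$ in question lie in a fixed closed cube $Q$. By Lemma \ref{lem-cont}, the sets $G^{-1}(Q)$ with $G\in\mathcal{G}$ lie in a fixed ball. We can pass from $G(t)$ to $G(t')$ inside $Q$ by changing one coordinate at a time. So it suffices to treat distinct $t,t'\in G^{-1}(Q)$ whose images differ in one coordinate only. After renumbering, this is the last coordinate.

Let $c$ be the vector of the other coordinates, and put $h=h_{G,c}$. Exchanging $t$ and $t'$ if necessary, we have $t=\gamma(a)=(u,a)$ and $t'=\gamma(a+\sigma)=(u',a+\sigma)$ with $\sigma>0$. Put
$$
\delta=\|G(t)-G(t')\|=h(a+\sigma)-h(a).
$$
The quantity $h_{G,c}(a+1)-h_{G,c}(a)$ is positive and continuous in $(G,c,a)$, and these parameters stay in a compact set. So it has a positive lower bound, and Lemma \ref{lem-schur} gives $\min\{\sigma,1\}^{d^r}\le C_1\delta$. Since $\sigma$ is bounded, $\sigma\le C_2\,\delta^{1/d^r}$. This completes the proof for $r=1$.

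For $r\ge2$, the maps $(G_k(\cdot,a))_{k<r}$ lie in a compact subset of $\mathcal{P}_{r-1}$. For $k<r$,
$$
|G_k(u,a)-G_k(u',a)|=|G_k(u',a+\sigma)-G_k(u',a)|\le C_3\,\sigma.
$$
By the induction hypothesis, $\|u-u'\|\le C_4\,\sigma^{\alpha_{r-1}}$. Since $\sigma$ is bounded and $\alpha_r=\alpha_{r-1}/d^r$, the result follows. \ep

\subsection{H\"older Continuity of the Solution Map}

\begin{Theorem}\label{thm-holder}
Let $F$ be a polynomial P-function on $\R^{n_1}\times\cdots\times\R^{n_N}$ of degree at most $d$, with $d$ odd, and put $\alpha=d^{-N(N+1)/2}$. For each $\rho>0$ there is $C>0$ such that
$$
\|S_X(q)-S_X(q')\|\le C\,\|q-q'\|^{\alpha}
$$
for all $\|q\|,\|q'\|\le\rho$ and all product sets $X$ with $\mathrm{dist}(0,X)\le\rho$.
\end{Theorem}
{\bf Proof.} The solutions $x=S_X(q)$ and $x'=S_X(q')$ exist by Theorem \ref{thm-gus}. By (\ref{eq-block}), they belong to $B_\rho(\R^n)$. By Lemma \ref{lem-bound}, they therefore have norm at most some $R$ that does not depend on $X$.

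Assume that $x\ne x'$, and put $\delta=\|q-q'\|$ and $I=\{k:x_k\ne x_k'\}$. Write $x'=x+\tau\cdot v$, where $\tau_k>0$ and $\|v_k\|=1$ for $k\in I$. Let $G$ be the section of $F$ at $(x,I,v)$. Then (\ref{eq-two}) says that
$$
G_k(\tau)-G_k(0)\le\delta\quad\mbox{for all }k\in I.
$$
If this difference is nonnegative, put $\theta_k=0$. Otherwise, since $\tau_k>0$, we can choose $\theta_k\in(0,1)$ with $G_k^\theta(\tau)=G_k^\theta(0)$. Then
$$
\|G^\theta(\tau)-G^\theta(0)\|\le\sqrt N\,\delta.
$$
For fixed $I$, let $x$ range over the closed ball of radius $R$, each $v_k$ over the unit sphere, and $\theta$ over $[0,1]^I$. By Lemma \ref{lem-section}, the resulting maps $G^\theta$ belong to $\mathcal{P}_{|I|}$, and they form a compact set. Lemma \ref{lem-inverse} gives
$$
\|x-x'\|=\|\tau\|\le C_I\,\delta^{\alpha_{|I|}}
$$
with $C_I$ independent of $X$, $q$ and $q'$. There are finitely many sets $I$. Since $\alpha_{|I|}\ge\alpha$ and $\delta\le2\rho$, the theorem follows. \ep

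\medskip
The theorem improves on the explicit exponents of \cite{PN} when the blocks are few and large. If all blocks are one-dimensional and $n$ is large, their exponent for complementarity problems is better. We close the section with two examples on the limits of the result.

\begin{Example}\label{ex-chain}
Let $X=\R^N$, $F_1(x)=x_1^d$ and $F_k(x)=x_k^d-x_{k-1}$ for $k\ge2$. Then $F$ is a P-function on $\R^N$, and $S_X$ has no H\"older exponent larger than $d^{-N}$ at $0$. In particular, Theorem \ref{thm-holder} is sharp for $N=1$.
\end{Example}

The block product is positive at the first index where two points differ. Moreover, $S_X(0)=0$, and for $\delta>0$ the last coordinate of $S_X(-\delta,0,\ldots,0)$ is $\delta^{1/d^N}$. \ep

\begin{Example}
Let $\varphi(s)=e^{-1/s}$ for $s>0$ and $\varphi(0)=0$. Put
$$
X=\{x\in\R^2:\ 0\le x_1\le\tfrac12,\ x_2\ge\varphi(x_1)\},\quad F(x)=\bigl(x_2(x_1-1),\ x_2+x_1-\tfrac12x_1^2\bigr).
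$$
Then $F$ is strictly monotone on $X$, but $S_X$ is not H\"older continuous at $0$ with any exponent. So the P-property on $X$ alone does not suffice in Theorem \ref{thm-holder}, even for $N=1$.
\end{Example}

The function $\varphi$ is convex on $[0,\frac12]$, so $X$ is closed and convex. The symmetric part of the Jacobian is $\mathrm{diag}(x_2,1)$, which is positive definite on $X\setminus\{0\}$. Hence $F$ is strictly monotone on $X$, and $S_X(0)=0$. For $0<s<\frac12$, put $x=(s,\varphi(s))$, $\lambda=F_2(x)>0$ and $q=(-F_1(x)-\lambda\varphi'(s),\,0)$. Then $F(x)+q=\lambda(-\varphi'(s),1)$, so $x=S_X(q)$ by convexity of $\varphi$. Now $\|x\|\ge s$, while $\|q\|=O(s^p)$ as $s\to0$ for every $p$. \ep

\section{Conclusions}

A strictly monotone polynomial map has the GUS-property on any closed convex set. More generally, we characterized the product sets on which the P-property alone implies the GUS-property for polynomial maps. We also showed that the P-property on the whole space gives unique solvability on all product sets, with a H\"older exponent independent of the dimension. Two quantitative points remain open.

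\begin{Question}
By Theorem \ref{thm-holder} and Example \ref{ex-chain}, the best H\"older exponent depending only on $N$ and $d$ lies between $d^{-N(N+1)/2}$ and $d^{-N}$. What is its value for $N\ge2$ and $d\ge3$?
\end{Question}

\begin{Question}
What is the least degree that can replace $9$ in Theorem \ref{thm-class}(ii)?
\end{Question}

\begin{thebibliography}{99}

\bibitem{BHW} X.-L. Bai, Z.-H. Huang and Y. Wang, Global uniqueness and solvability for tensor complementarity problems, J. Optim. Theory Appl. 170 (2016), 72--84.

\bibitem{BHZ} X. Bai, Z.-H. Huang and M. Zheng, Unique solvability of weakly homogeneous generalized variational inequalities, arXiv:2006.14771.

\bibitem{BR} A. Bia{\l}ynicki-Birula and M. Rosenlicht, Injective morphisms of real algebraic varieties, Proc. Amer. Math. Soc. 13 (1962), 200--203.

\bibitem{CLO} D. Cox, J. Little and D. O'Shea, Using Algebraic Geometry, 2nd ed., Springer, New York, 2005.

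\bibitem{FK} F. Facchinei and C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, SIAM J. Control Optim. 37 (1999), 1150--1161.

\bibitem{FP} F. Facchinei and J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

\bibitem{G} M.S. Gowda, Polynomial complementarity problems, Pac. J. Optim. 13 (2017), 227--241; arXiv:1609.05267.

\bibitem{GS} M.S. Gowda and D. Sossa, Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones, Math. Program. 177 (2019), 149--171.

\bibitem{HS} P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, Acta Math. 115 (1966), 271--310.

\bibitem{H} V.T. Hieu, Solution maps of polynomial variational inequalities, J. Global Optim. 77 (2020), 807--824; arXiv:1807.00321.

\bibitem{MZH} X.-X. Ma, M.-M. Zheng and Z.-H. Huang, A note on the nonemptiness and compactness of solution sets of weakly homogeneous variational inequalities, SIAM J. Optim. 30 (2020), 132--148.

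\bibitem{MK} N. Megiddo and M. Kojima, On the existence and uniqueness of solutions in nonlinear complementarity theory, Math. Program. 12 (1977), 110--130.

\bibitem{PN} T.-S. Pham and C.H. Nguyen, Complementary problems with polynomial data, arXiv:1908.00332.

\bibitem{SSW} L. Slot, D. Steurer and M. Wiedmer, Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440.

\bibitem{WHQ} Y. Wang, Z.-H. Huang and L. Qi, Introduction to tensor variational inequalities, arXiv:1701.07677; published as: Global uniqueness and solvability of tensor variational inequalities, J. Optim. Theory Appl. 177 (2018), 137--152.

\bibitem{Y} Y. Yomdin, Generalized Remez inequality for $(s,p)$-valent functions, arXiv:1102.2580.

\end{thebibliography}

\end{document}
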